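# A first-moment proof of the Chu–Chueh bound on error probability in character recognition

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof of the main theorem of Chu and Chueh [4]. An unknown character $\Theta$ equals $\Theta_i$ with probability $p_i$, where $i=1,\dots,m$ and $m\ge2$. We observe features $X=(X_1,\dots,X_N)$ which, as in [4], are assumed independent given $\Theta$. Given $\Theta=\Theta_i$, the feature $X_k$ has density $f_{ik}$, so that $X$ has density $f_i(x)=\prod_k f_{ik}(x_k)$. For discrete features, integrals are to be read as sums.

A decision function $d$ with values in $\{1,\dots,m\}$ is correct with probability $\int p_{d(x)}f_{d(x)}(x)\,dx$. The Bayes decision function maximizes the integrand at each $x$, so its error probability $P_e$ is the least possible. The problem is to bound $P_e$ knowing only that

$$\int|f_{ik}-f_{jk}|\ \ge\ 2\delta>0\qquad\text{for all }i\ne j\text{ and all }k. \tag{1}$$

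Necessarily $\delta\le1$. For $N=2n+1$ and $\varepsilon=1/2-\delta/4$, let $\Delta$ be the probability that a normal variable with mean $N\varepsilon$ and variance $N\varepsilon(1-\varepsilon)$ exceeds $n+1$. After standardizing,

$$\Delta=\frac1{\sqrt{2\pi}}\int_z^\infty e^{-y^2/2}\,dy,\qquad z=\frac{N\delta+2}{\sqrt{N(4-\delta^2)}}. \tag{2}$$

The main theorem of [4], its Theorem 5, states that under (1), $P_e\le\binom m2\Delta$ for large $n$, and that $P_e\to0$. We prove it in the following explicit form:

$$P_e\le2(m-1)(1-\delta^2)^{N/2}\ \text{ for every }N,\qquad P_e\le(m-1)\Delta\ \text{ for odd }N\ge25/\delta^2 .$$

The idea is to separate the factors of the likelihood ratio into gains and losses. If feature $k$ has difference $2\delta_k$, its gain has mean at most $1+\delta_k$ and its loss has mean $1-\delta_k$. Since $(1+\delta_k)(1-\delta_k)<1$, an error requires either the total gain or the total loss factor to lie far above its mean. Markov's inequality shows that this is unlikely.

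The proof in [4] passes through least favorable distributions, majority voting and the Central Limit Theorem. Two shorter routes to an exponential bound are known. One counts the features falling in the sets $\{f_{ik}>f_{jk}\}$ and invokes Hoeffding's inequality [5]; see [10] for identically distributed features. The other, the simplest known to us, uses the Bhattacharyya coefficient $\rho=\int\sqrt{f_if_j}$ [2, 6, 7]. It is also the route taken recently in [1] and [9]. It has three steps:

(a) Bound the error probability by a multiple of $\rho$.

(b) Factor $\rho$ into the coefficients $\rho_k$ of the single features.

(c) Prove Le Cam's inequality $\rho_k^2\le1-\delta_k^2$, by applying the Cauchy–Schwarz inequality to the minimum and maximum of the two densities ([11], Lemma 2.3).

That argument is the closest to ours, and the pairing of minimum with maximum is borrowed from (c). The exponential bound is therefore not new, and (a)–(c) even give it with a constant four times smaller. The simplification is that we split the likelihood ratio before taking any expectation. The means that then arise are read directly from (1), so no second measure of distance is introduced and the inequality in (c) is not needed. What remains is Markov's inequality and the product rule for means. We have not seen the proof arranged in this way.

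Section 2 treats a pair of characters. Section 3 shows that the same inequality gives Theorem 4 of [4], on majority decision functions; this section is not needed for the main theorem. Section 4 completes the proof for any alphabet and gives examples.

## 2. The case of two characters

We begin with the inequality on which everything rests.

**Theorem 1.** Let $0<\delta\le1$, and let $R_1,\dots,R_N$ be independent nonnegative random variables with $ER_k\le1$ and $E\min(R_k,1)\le1-\delta$. Then

$$P(R_1\cdots R_N\ge1)\le2(1-\delta^2)^{N/2}.$$

*Proof.* Write $E\min(R_k,1)=1-\delta_k$, so that $\delta\le\delta_k\le1$. Since $\max(R_k,1)+\min(R_k,1)=R_k+1$, we have $E\max(R_k,1)\le1+\delta_k$. Put

$$U=\prod_k\max(R_k,1),\qquad V=\prod_k\min(R_k,1).$$

Then $UV=R_1\cdots R_N$, and by independence

$$EU\cdot EV\le\prod_k(1+\delta_k)(1-\delta_k)\le(1-\delta^2)^N.$$

For any $t>0$, the event $UV\ge1$ forces $U\ge t$ or $V\ge1/t$. By Markov's inequality its probability is at most $EU/t+t\,EV$. Take $t=(EU/EV)^{1/2}$, or let $t\to\infty$ if $EV=0$. ∎

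Let $P_i$ and $E_i$ denote probability and expectation given $\Theta=\Theta_i$.

**Theorem 2.** If the features are independent given $\Theta$ and (1) holds, then for $i\ne j$,

$$P_i\big(f_j(X)\ge f_i(X)\big)\le2(1-\delta^2)^{N/2}.$$

*Proof.* Apply Theorem 1 to $R_k=f_{jk}(X_k)/f_{ik}(X_k)$, which is defined with $P_i$-probability one. Its hypotheses hold because $E_iR_k\le\int f_{jk}=1$ and

$$E_i\min(R_k,1)=\int\min(f_{ik},f_{jk})=1-\tfrac12\int|f_{ik}-f_{jk}|\le1-\delta.\qquad∎$$

To recover the form of the bound in [4], we compare with $\Delta$. Every route through an exponential bound needs such a comparison. Keeping only the interval $[z,z+1]$ in (2) gives

$$\Delta\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}. \tag{3}$$

**Theorem 3.** If $0<\delta\le1$ and $N=2n+1\ge25/\delta^2$, then $2(1-\delta^2)^{N/2}\le\Delta$.

*Proof.* Let $s=\delta\sqrt N$. Then $\sqrt N\ge s\ge5$, so

$$z+1\le\frac{s+2/5}{\sqrt3}+1\le\frac{5s}6.$$

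Also $e^{11s^2/72}>e^3>2\sqrt{2\pi}$. Hence, by (3),

$$\Delta\ge(2\pi)^{-1/2}e^{11s^2/72}\,e^{-s^2/2}\ge2e^{-s^2/2}\ge2(1-\delta^2)^{N/2}.\qquad∎$$

## 3. Majority decision functions

In this section $m=2$ and $N=2n+1$.

**Definition.** Let $q_{1k},q_{2k}\ge0$ have sum 1. Feature $k$ votes for the character $\Theta_i$ with the larger value of $q_{ik}f_{ik}(X_k)$. Ties are settled by a fixed rule or by independent randomization. The weights are *least favorable* if this vote is wrong with the same probability $\alpha_k$ under both characters. The *Bayes majority decision function* $d$ selects the character with more votes, and $P_e(d)$ denotes its error probability.

**Theorem 4.** Suppose that the features are independent given $\Theta$, that (1) holds, and that the weights of every feature are least favorable. Let $\theta=\delta/(2-\delta)$. Then

$$P_e(d)\le2(1-\theta^2)^{N/2}.$$

Consequently $P_e(d)\to0$, and $P_e(d)\le\Delta$ for all $n$ beyond a threshold depending only on $\delta$.

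*Proof.* Put $c=1-\delta$ and $q=\max(q_{1k},q_{2k})$. Averaging the two equal error probabilities of vote $k$ with the weights $q_{1k},q_{2k}$ gives

$$\alpha_k=\int\min(q_{1k}f_{1k},\,q_{2k}f_{2k}).$$

This integral is at most $1-q$, and by (1) it is also at most $qc$. Hence $\alpha_k\le(1-\alpha_k)c$, that is,

$$\alpha_k\le\frac c{1+c}. \tag{4}$$

If $c=0$, no vote is wrong and $P_e(d)=0$. Otherwise, fix the true character and set $R_k=1/c$ if vote $k$ is wrong and $R_k=c$ if it is right. The majority is wrong exactly when $R_1\cdots R_N\ge1$. Both of the following means increase with $\alpha_k$, so (4) gives

$$ER_k=\frac{\alpha_k}c+(1-\alpha_k)c\le1,\qquad E\min(R_k,1)=\alpha_k+(1-\alpha_k)c\le\frac{2c}{1+c}=1-\theta .$$

Theorem 1, with $\theta$ in place of $\delta$, yields the first assertion. Finally,

$$\lim_{n\to\infty}\frac{(z+1)^2}N=\frac{\delta^2}{(2-\delta)(2+\delta)}<\theta^2 .$$

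By (3), therefore, $\Delta\ge2e^{-N\theta^2/2}\ge P_e(d)$ for large $n$. ∎

The variables $R_k$ here are the exponential weights of Chernoff [3]. The bound (4) also appears, for a randomized vote, in Steinke's symmetrization ([8], Lemma 3).

## 4. The general case and examples

We now return to an alphabet of $m$ characters.

**Theorem 5.** If the features are independent given $\Theta$ and (1) holds, then for all prior probabilities and every $N$,

$$P_e\le2(m-1)(1-\delta^2)^{N/2}. \tag{5}$$

In particular, $P_e\to0$ as $N\to\infty$ with $m$ and $\delta$ fixed. If $N=2n+1\ge25/\delta^2$, then $P_e\le(m-1)\Delta\le\binom m2\Delta$.

*Proof.* The Bayes decision function is at least as good as the rule that chooses the largest $f_i(X)$. Given $\Theta_i$, that rule can err only if $f_j(X)\ge f_i(X)$ for one of the $m-1$ indices $j\ne i$. Theorem 2 now gives (5), and Theorem 3 gives the last assertion. ∎

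Two examples show the limits of these statements. Both concern the probability $B(\beta)$ that a majority of $N=2n+1$ independent votes is wrong when each is wrong with probability $\beta$. Since $\binom N{n+1}$ is the largest of $N+1$ coefficients with sum $2^N$,

$$B(\beta)\ge\binom N{n+1}\beta^{n+1}(1-\beta)^n\ge\frac{2\beta}{N+1}\,\big(4\beta(1-\beta)\big)^n. \tag{6}$$

(a) *Binary features.* Take two equally likely characters and $0<\delta<1$. Let each $X_k\in\{1,2\}$ name the wrong character with probability $\beta=(1-\delta)/2$. Then (1) holds with equality and $P_e=B(\beta)$. By (6),

$$P_e\ge\frac{1-\delta}{N+1}\,(1-\delta^2)^n,$$

so the exponential rate in (5) cannot be improved. Moreover, if $n$ is fixed and $\delta\to0$, then $P_e\to1/2$, while $z\to N^{-1/2}$ and $\Delta$ tends to a limit below $1/2$. Thus the inequality $P_e\le\binom m2\Delta$ does require $n$ to be large in terms of $\delta$.

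(b) *The normal approximation.* The argument in [4] retains only the estimate $\alpha_k\le\varepsilon$ and then applies the Central Limit Theorem. This suffices for convergence to zero, but not for the inequality $P_e(d)\le\Delta$. To see this, put $u=\delta^2/4$. From (6) and the standard estimate $\Delta\le e^{-z^2/2}$,

$$B(\varepsilon)\ge\frac{2\varepsilon}{N+1}(1-u)^n,\qquad\Delta\le e^{-nu/(1-u)}.$$

Since $-\log(1-u)<u/(1-u)$, the ratio $B(\varepsilon)/\Delta$ tends to infinity. The inequality stated in [4] is nevertheless true, by Theorem 4, because the bound (4) is strictly smaller than $\varepsilon$.

## References

1. A. Avital, A. Kontorovich, R. Vershynin and G. Zou, *Total variation distance between product distributions: an analytic proxy*, arXiv:2609.21049, 2026.
2. A. Bhattacharyya, *On a measure of divergence between two statistical populations defined by their probability distributions*, Bull. Calcutta Math. Soc. 35, 99, 1943.
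3. H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations*, Ann. Math. Statist. 23, 493, 1952.
4. J. T. Chu and J. C. Chueh, *Error probability in decision functions for character recognition*, J. ACM 14, 273, 1967.
5. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58, 13, 1963.
6. T. Kailath, *The divergence and Bhattacharyya distance measures in signal selection*, IEEE Trans. Commun. Technol. 15, 52, 1967.
7. S. Kakutani, *On equivalence of infinite product measures*, Ann. of Math. 49, 214, 1948.
8. A. Kontorovich, *On the tensorization of the variational distance*, arXiv:2409.10368, 2024.
9. A. Kontorovich and A. Avital, *Sharp bounds on aggregate expert error*, arXiv:2407.16642, 2024.
10. A. Sahai and S. Vadhan, *Manipulating statistical difference*, in Randomization Methods in Algorithm Design, DIMACS Series 43, Amer. Math. Soc., 1999.
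11. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
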